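# Complete Classes for Treatment Choice Problems with Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the effect of a policy is partially identified, every treatment rule is typically admissible. A proposed remedy is to compare rules by *profiled regret*, the worst-case regret over the identified set. We show that this remedy fails completely if a kink in the bounds runs across the region where the sign of the effect is ambiguous: every rule remains admissible. For a large class of polyhedral models, we give a necessary and sufficient condition for this failure. With a scalar signal, the remedy works. There we characterize the minimal complete class, obtaining a Karlin–Rubin theorem for partial identification. It excludes the randomized minimax regret rules proposed in the literature. Finally, we find a unique rule that strictly outperforms each competitor near the least favorable parameter, and we prove that it is globally minimax regret optimal. We apply the results to evidence aggregation, experiments with noncompliance, and sensitivity analysis.

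## 1 Introduction

Suppose a policy maker is weighing an innovation against the status quo, and her data can at best bound its effect. Which ways of using the data can she reject before committing to a prior or an optimality criterion? For a point-identified effect and a Gaussian estimate, Karlin and Rubin (1956) give the answer: she can reject everything but threshold rules. For a partially identified effect, Montiel Olea, Qiu, and Stoye (2026a, henceforth MQS) show that she can reject nothing. They also show that minimax regret (MMR) may leave her with infinitely many rules.

MQS propose one device to address both difficulties. They maximize regret over the unidentified parameters and compare the resulting *profiled regret* functions, whose argument is either the identified parameter or a linear index of it. They exhibit two instances of dominance in this sense. This leaves open which rules survive the comparison, and whether it leads to a unique recommendation. We take up both questions.

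**Main Results:** The answers depend on the geometry of the bounds.

*Kinked bounds.* Bounds are often minima or maxima of several expressions. If a kink in one bound connects the region where the effect is surely negative to the region where it is surely positive, then profiled regret eliminates no rule (Theorem 1). This holds for Gaussian data and for multinomial samples of any size. For polyhedral models with a location structure, we obtain an exact dichotomy: either some strict convex combination of the two bounds is affine, or every rule is admissible (Theorem 2).

*Scalar signals.* With a scalar signal, or among rules based on a given index, admissibility reduces to a comparison of two counts (Theorem 3). Let $N$ count the points at which a rule's expected action equals the action that would be optimal with unlimited data. Let $D$ count how often the rule switches from treatment back to the status quo as the signal improves. The rule is admissible if and only if $N\ge 2D$, and the admissible rules form a complete class. In particular, the MMR rules of Stoye (2012) and MQS are dominated whenever they randomize.

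*A unique MMR rule.* In the leading models with many MMR rules, exactly one rule has lower index-profiled regret than each competitor near the least favorable parameter. This local requirement turns out to imply global MMR optimality (Theorem 4). The rule is nonrandomized but not monotone. In our running example, no MMR rule based on the optimal index is both monotone and admissible.

**Applications:** Our running example is the evidence aggregation problem of Ishihara and Kitagawa (2021). Unless all sites but the nearest are irrelevant for the bounds, even a coin flip is admissible under profiled regret. We reach the same conclusion for experiments with noncompliance and for event studies with a sign restriction on the bias.

**Related literature.** Manski (2007) derives the MMR action when the identified set is known. Stoye (2012), Yata (2023), and MQS find finite-sample MMR rules. Qiu and Stoye (2026) review this work, and Montiel Olea, Qiu, and Stoye (2026b) give it an asymptotic foundation. Profiled risk also underlies Song (2014), Kido (2023), and the ex-ante robust Bayes analysis of Aradillas Fernández et al. (2024). Christensen, Moon, and Schorfheide (2022) profile the loss instead. To our knowledge, no complete class for profiled regret was known.

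Our proofs build on classical ideas. Lehmann (1952) used analyticity of power functions to rule out nontrivial unbiased tests of a hypothesis with a corner; see also Hirano and Porter (2012). Karlin (1957) derived complete classes by counting sign changes, and MQS use the same tool to compare two particular rules. In the classical results, the boundary between the two decisions is fixed by the problem. Here it moves with the rule being evaluated. Theorem 4 draws on the Markov moment problem (Karlin and Studden, 1966). Its criterion is akin to locally most powerful testing and to Dresher's (1961) refinement of minimax strategies.

Section 2 sets up the problem. Section 3 states the main results, Section 4 gives further applications, and Section 5 concludes. Proofs are in Appendix A.

## 2 Notation and Framework

We adopt the framework of MQS. An action $a\in[0,1]$ is the fraction of the population that is treated. In state $\theta\in\Theta$, it raises welfare by $aU(\theta)$ relative to the status quo. The data $Y$ have distribution $P_\mu$, where $\mu=m(\theta)$ is a reduced-form parameter with range $M\subseteq\mathbb R^n$. The leading case is
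$$Y\sim N(\mu,\Sigma),\qquad \Sigma\text{ known and positive definite.}\tag{2.1}$$
The identified set $\{U(\theta):m(\theta)=\mu\}$ has infimum $\underline I(\mu)$ and supremum $\overline I(\mu)$. Throughout, these *bounds* are finite and continuous on $M$.

A rule $d$ is a measurable map from data to $[0,1]$. We identify rules that agree almost surely. A rule is *nonrandomized* if it takes values in $\{0,1\}$, and it is a *no-data rule* if it is constant. Its expected action is $p_d(\mu):=\mathbb E_\mu[d(Y)]$, and its regret is $U(\theta)(\mathbf 1\{U(\theta)\ge0\}-p_d(m(\theta)))$. Maximizing regret subject to $m(\theta)=\mu$ gives the profiled regret
$$\overline R(d,\mu)=\max\big\{\overline I(\mu)(1-p_d(\mu)),\,-\underline I(\mu)p_d(\mu)\big\}.\tag{2.2}$$
A rule is MMR optimal if it minimizes $\sup_\mu\overline R(d,\mu)$.

**Definition 1.** Rule $d'$ *dominates* $d$ if $\overline R(d',\cdot)\le\overline R(d,\cdot)$ on $M$, with strict inequality somewhere. A rule is *admissible* if no rule dominates it.

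From now on, these terms refer to profiled regret. The underlying ranking is the one shared by all robust Bayesians who hold a single prior on $\mu$ and leave the rest of the prior unrestricted, as in Giacomini and Kitagawa (2021). MQS also consider *$w$-profiled regret*,
$$\overline R_w(d,\gamma):=\sup\{\overline R(d,\mu):\mu\in M,\ w^\top\mu=\gamma\}.$$
We define *$w$-dominance* and *$w$-admissibility* accordingly.

Our analysis centers on the difference between the two terms in (2.2):
$$h_d(\mu):=(1-p_d(\mu))\overline I(\mu)+p_d(\mu)\underline I(\mu).\tag{2.3}$$
The rule treats too little where $h_d>0$ and too much where $h_d<0$. If $\underline I<0<\overline I$, then $h_d=0$ exactly when $p_d$ equals $\overline I/(\overline I-\underline I)$, which is Manski's (2007) action for known $\mu$.

**Running Example:** The policy's effect at a site with covariates $x$ is $\theta(x)$, where $\theta$ is $C$-Lipschitz in the Euclidean norm. The target is $U(\theta)=\theta(x_0)$. Distinct sites $x_1,\dots,x_n$ supply independent estimates $Y_i\sim N(\mu_i,\sigma_i^2)$ of $\mu_i=\theta(x_i)$. Let $k_i:=C\|x_i-x_0\|$, and assume as MQS do that $0<k_1<k_i$ for $i>1$. Then $M=\{\mu:|\mu_i-\mu_j|\le C\|x_i-x_j\|\text{ for all }i,j\}$ and
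$$\underline I(\mu)=\max_i(\mu_i-k_i),\qquad \overline I(\mu)=\min_i(\mu_i+k_i).\qquad\square$$

## 3 Main Results

### 3.1 With Kinked Bounds, Everything Is Still Admissible

Our first result does not require normality.

**Assumption 1.** $M$ has nonempty interior, and the distributions $P_\mu$, $\mu\in\operatorname{int}M$, are mutually absolutely continuous. There is a connected open set containing $M$ to which every $p_d$ extends as a real analytic function.

This covers (2.1). It also covers multinomial sampling, where $p_d$ is a polynomial.

**Definition 2.** A *ridge* is a compact regular analytic arc in $\operatorname{int}M$, such as a line segment, with the following property. On a neighborhood of the arc there are analytic functions $\xi,L_\pm,U_\pm$ such that $\xi=0$ on the arc, $\nabla\xi\ne0$, and
$$(\underline I,\overline I)=(L_+,U_+)\text{ where }\xi\ge0,\qquad(\underline I,\overline I)=(L_-,U_-)\text{ where }\xi\le0.$$
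The ridge is *uncompensated* if, wherever $\xi\ne0$, the differences $L_+-L_-$ and $U_+-U_-$ are neither both zero nor of opposite signs.

The typical uncompensated ridge is a segment along which two affine expressions tie for one bound while the other bound is affine.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) If $h_d$ takes both signs on an uncompensated ridge, then $\overline R(d',\cdot)\le\overline R(d,\cdot)$ on $M$ implies $p_{d'}=p_d$.*

*(ii) If some uncompensated ridge has $\overline I<0$ at one end and $\underline I>0$ at the other, then this implication holds for every $d$. In particular, every rule is admissible.*

*Proof.* See Appendix A.2.

The idea is as follows. An improvement must raise the expected action where $h_d>0$ and lower it where $h_d<0$. So $p_{d'}-p_d$ must change sign across the surface separating these regions, and nowhere else. Whatever the rule, that surface meets the ridge and breaks there. But a surface across which an analytic function changes sign continues past the ridge unbroken. The proof must also handle rules whose surface is singular or tangent to the ridge.

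**Remark 1.** The conclusion is not special to regret. Let $H(a,L,U)$ be analytic and strictly increasing in $L$ and $U$ for $a\in(0,1)$, with $H(a,0,0)=0$. Consider any criterion under which a weak improvement at $\mu$ requires $(p_{d'}-p_d)H(p_d,\underline I,\overline I)\ge0$. For rules other than the constants $0$ and $1$, the proof applies verbatim with $H$ in place of (2.3). Examples include the asymmetric regret of Tetenov (2012) and the Hurwicz criterion for the welfare gain, for which $H=\alpha U+(1-\alpha)L$ with $\alpha\in(0,1)$.

**Remark 2.** Dominance in expected welfare implies weak dominance in profiled regret. Thus, where it applies, Theorem 1(ii) strengthens Theorem 1 of MQS. They ask whether their theorem needs bounded completeness, and they point to a Gaussian signal with added uniform noise as a case their proof misses. It is not needed. Their argument gives $p_{d'}=p_d$ on an open set, and Assumption 1, which that example satisfies, extends the equality to $M$.

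Kinks in the two bounds can offset each other. For an important class of models, we can say exactly when this leaves room for dominance.

**Assumption 2.** $M$ is convex with nonempty interior. The bounds are piecewise affine, with finitely many polyhedral pieces. There is a vector $v$ such that, for all $\mu\in M$ and $t\in\mathbb R$, we have $\mu+tv\in M$, $\underline I(\mu+tv)=\underline I(\mu)+t$, and $\overline I(\mu+tv)=\overline I(\mu)+t$.

The last condition says that the model restricts differences between effects but not their common level.

**Theorem 2.** *Under (2.1) and Assumption 2, the following are equivalent.*

*(a) Some rule is dominated.*

*(b) Some no-data rule is dominated.*

*(c) For some $\lambda\in(0,1)$, the function $(1-\lambda)\overline I+\lambda\underline I$ is affine on $M$.*

*Proof.* See Appendix A.3.

In centrosymmetric models, $\underline I(\mu)=-\overline I(-\mu)$. Condition (c) then holds for $1-\lambda$ whenever it holds for $\lambda$. Averaging the two shows that (c) is equivalent to linearity of the midpoint $(\underline I+\overline I)/2$.

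**Running Example—Continued:** Assumption 2 holds with $v=(1,\dots,1)^\top$. Near the origin, the midpoint is $\mu_1$. Now take $\mu_i=-C\|x_i-x_1\|$ for all $i$. Then $\mu_1=0$, $\underline I=-k_1$, and $\overline I=\min_i(k_i-C\|x_i-x_1\|)$. By the triangle inequality, the midpoint at this point is zero only if $x_1$ lies on the segment from $x_0$ to $x_i$ for every $i$. In that case the bounds equal $\mu_1\pm k_1$ on all of $M$.

Hence *every rule is admissible unless all other sites lie directly behind the nearest one.* This includes the numerical example of MQS, where $(x_0,x_1,x_2)=(0,-7.5,7.9)$. Their Proposition 3, which gives conditions for the coin flip to be dominated, does not apply there because its inequality on the bounds fails. $\square$

### 3.2 With a Scalar Signal, Admissibility Is a Matter of Counting

There are no ridges in one dimension, and the picture changes entirely.

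**Assumption 3.** $Y\sim N(\mu,\sigma^2)$ is scalar, $M$ is an interval, and $\underline I<\overline I$ on $M$. There are $\mu_-<\mu_+$ in $M$ such that $\overline I(\mu)<0$ for $\mu\le\mu_-$ and $\underline I(\mu)>0$ for $\mu\ge\mu_+$.

No convexity, symmetry, or smoothness is imposed. For sets $E,E'\subset\mathbb R$, write $E<E'$ if every point of $E$ is below every point of $E'$.

**Definition 3.** The *multiplicity* of a zero $\mu_0$ of $h_d$ is the least integer $j\ge1$ such that $(\mu-\mu_0)^j/h_d(\mu)$ is well defined, bounded, and of constant sign on a punctured neighborhood of $\mu_0$. It is infinite if there is no such $j$. The *contact number* $N(d)$ is the sum of the multiplicities of all zeros.

The *reversal number* $D(d)$ is the supremum of the integers $r\ge0$ for which there are sets $E_1<\dots<E_{2r}$ of positive Lebesgue measure with $d>0$ on $E_1,E_3,\dots$ and $d<1$ on $E_2,E_4,\dots$

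Where the bounds are analytic, multiplicity has its usual meaning. For a nonrandomized step function, $D(d)$ is the number of downward jumps. Every randomized rule has $D(d)=\infty$.

**Theorem 3.** *Suppose Assumption 3 holds.*

*(i) A rule $d$ is admissible if and only if $N(d)\ge2D(d)$, where either side may be infinite.*

*(ii) Every inadmissible rule is dominated by an admissible one. Thus, the rules in (i) form the minimal complete class.*

*(iii) Suppose the bounds are semialgebraic, for example piecewise affine. Then every nonconstant admissible rule is nonrandomized and has finitely many jumps. A nonconstant nondecreasing rule is admissible if and only if it is a threshold rule.*

*Proof.* See Appendix A.4.

Each zero of $h_d$ imposes linear restrictions on an improvement, because the rule is already doing as well as possible there. Each reversal supplies two places at which the rule can be changed. An improvement exists exactly when there are more such places than restrictions. If we formally set $\underline I=\overline I=\mu$, then $N(d)=1$, and the criterion becomes $D(d)=0$. This is the Karlin–Rubin class of threshold rules.

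Part (iii) differs from purification in the sense of Dvoretzky, Wald, and Wolfowitz (1951). Purification matches a rule's risk at finitely many parameter values, whereas here the nonrandomized rule is weakly better at all of them.

**Running Example—Continued:** Let $w=(1,0,\dots,0)^\top$. For rules based on $Y_1$, $w$-profiled regret is the profiled regret of a scalar problem with bounds $\gamma\pm k_1$. If $k_1>\sigma_1\sqrt{\pi/2}$, Proposition 1 of MQS gives infinitely many MMR rules. They include
$$d_{\rm RT}(Y_1)=\Phi\Big(Y_1\big/\sqrt{2k_1^2/\pi-\sigma_1^2}\Big),$$
due to Stoye (2012), and a least randomizing rule $d_{\rm linear}$. By Theorem 3, all of these are $w$-dominated. Their proposition also shows that no threshold rule is MMR optimal. So no rule based on $Y_1$ is at once nondecreasing, MMR optimal, and $w$-admissible. $\square$

### 3.3 One Minimax Regret Rule Is Locally Best

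We now return to vector signals and allow all rules to compete.

**Assumption 4.** Model (2.1) holds, $\Theta$ is convex and centrosymmetric, and $m$ and $U$ are linear. Moreover, $0\in\operatorname{int}M$ and $\overline I(\mu)=k+w^\top\mu$ near $0$, where $k>0$ and $w\ne0$.

The first sentence is the setting of Yata (2023) and MQS. With piecewise affine bounds, the local affine form amounts to differentiability at the origin. Let $\sigma^2:=w^\top\Sigma w$. We focus on $k>\sigma\sqrt{\pi/2}$, the case in which MQS find infinitely many MMR rules. All of them attain their worst-case regret $k/2$ at $\gamma=0$, so it is natural to break the tie at nearby values.

**Definition 4.** A rule $d^\circ$ is *locally best* if, for every other rule $d$, there is $\varepsilon>0$ such that $\overline R_w(d^\circ,\gamma)<\overline R_w(d,\gamma)$ whenever $0<|\gamma|<\varepsilon$.

There is at most one such rule, and it is $w$-admissible. The definition does not restrict its regret away from zero.

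**Theorem 4.** *Suppose Assumption 4 holds and $k>\sigma\sqrt{\pi/2}$.*

*(i) A locally best rule exists. It has the form $d^\circ(Y)=\mathbf 1\{P(w^\top Y)>0\}$, where $P$ is a polynomial of degree at most $2+k^2/\sigma^2$.*

*(ii) This rule is MMR optimal.*

*(iii) Suppose the bounds on $U(\theta)$ given $w^\top m(\theta)=\gamma$ are $\gamma\pm k$ for all $\gamma\in\mathbb R$. Then, for fixed $k$, the $w$-profiled regret of the locally best rule is nondecreasing in $\sigma$ at every $\gamma$. Moreover, $d^\circ$ $w$-dominates $\Phi\big(w^\top Y/\sqrt{2k^2/\pi-\sigma^2}\big)$.*

*Proof.* See Appendix A.5.

The rule matches as many derivatives of Manski's action at $\gamma=0$ as the noise level permits, and then comes as close as possible on the next derivative. To control its regret globally, we follow it as $\sigma$ falls. It acquires more jumps along the way, but we show that its expected action moves continuously and always toward Manski's action.

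For moderate $k/\sigma$, the rule is explicit and has a stronger property. Call a rule based on a scalar signal *symmetric* if $d(-y)=1-d(y)$. Let $b^*\approx0.392$ solve $2(1-b)e^{-b/2}=1$, and let $c^*:=\sqrt{\pi/2}\,(1-b^*)/b^*\approx1.946$.

**Proposition 1.** *In the setting of Theorem 4(iii), suppose $\sqrt{\pi/2}<k/\sigma\le c^*$. Let $\rho>0$ solve $2e^{-\rho^2/2}-1=\sqrt{\pi/2}\,\sigma/k$. Then*
$$d^\circ(Y)=\mathbf 1\{w^\top Y/\sigma\in(-\rho,0)\cup(\rho,\infty)\}.$$
*At every $\gamma\neq0$, this rule has strictly lower $w$-profiled regret than any other symmetric MMR rule based on $w^\top Y$.*

*Proof.* See Appendix A.6.

**Running Example—Continued:** All parts of Theorem 4 apply with $w^\top Y=Y_1$ and $k=k_1$. If $k_1=1.5\sigma_1$, the locally best rule treats when the nearest site's $t$-statistic lies in $(-0.41,0)$ or above $0.41$. It improves on both $d_{\rm RT}$ and $d_{\rm linear}$ at every $\gamma\ne0$. A policy maker may well dislike the reversal at zero. Among rules based on $Y_1$, she can avoid reversals only by giving up MMR optimality or by accepting a $w$-dominated rule. $\square$

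## 4 Further Applications

### 4.1 Experiments with Noncompliance

Let assignment $z$, treatment, and outcome be binary, and let $U$ be the average treatment effect. Let $q_z=(q_{z1},\dots,q_{z4})$ collect the probabilities in arm $z$ of treated success, treated failure, untreated success, and untreated failure. Put $\bar q_j:=\max\{q_{0j},q_{1j}\}$. If potential outcomes are mean independent of assignment, the bounds of Manski (1990) are
$$\underline I=\bar q_1+\bar q_4-1,\qquad\overline I=1-\bar q_2-\bar q_3.$$
The parameter $\mu=(q_0,q_1)$ has six free coordinates. It ranges over the convex set on which $\bar q_1+\bar q_2\le1$ and $\bar q_3+\bar q_4\le1$. The data are independent random samples from the two arms.

**Proposition 2.** *For all sample sizes, every rule is admissible in this model.*

*Proof.* See Appendix A.7.

No Gaussian approximation is involved. However large the experiment, profiled dominance does not exclude flipping a coin, or even treating exactly when the estimated upper bound is negative.

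### 4.2 Sensitivity Analysis

Consider an event study with Gaussian estimates of the pre-treatment coefficients and of one post-treatment coefficient $\beta$. Following Rambachan and Roth (2023), suppose the bias in $\beta$ is at most $Kg$ in absolute value. Here $K>0$, and $g$ is the largest absolute change between consecutive pre-treatment coefficients. The bounds $\beta\pm Kg$ satisfy Assumption 2 and have a linear midpoint. By Theorem 2, some rules are dominated. Now add the assumption that the bias is nonnegative. The bounds become $[\beta-Kg,\beta]$, condition (c) fails, and every rule is admissible. A stronger identifying assumption can therefore remove all the force of dominance.

In contrast, the omitted variable problem that MQS take from Diegert, Masten, and Poirier (2022) has a scalar signal and bounds $\mu\pm k$. For $0<k<\infty$, Theorem 3 describes all of its admissible rules. When $k>\sigma\sqrt{\pi/2}$, Theorem 4 selects one of them that is MMR optimal.

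## 5 Conclusion

Profiling out the unidentified parameters does not in general restore the force of admissibility. In standard models with intersection bounds, it eliminates nothing. With a scalar signal or a fixed index, it yields an exact complete class. Profiling along the optimal index also selects a unique MMR rule, at the price of monotonicity.

We have not characterized the admissible rules in multivariate models that escape Theorems 1 and 2, such as those with analytic bounds. Nor have we characterized all $w$-admissible rules that use more of the data than the index.

## Appendix A: Proofs of Main Results

### A.1 Three Lemmas

Given rules $d$ and $d'$, write $p=p_d$, $h=h_d$, and $\Delta=p_{d'}-p_d$.

**Lemma A.1.** *Fix $\mu$ with $p(\mu)\in(0,1)$, and evaluate all functions at $\mu$.*

*(i) If $\overline R(d',\mu)\le\overline R(d,\mu)$, then $\Delta h\ge0$. If also $\underline I<0<\overline I$, then $|\Delta|\min\{\overline I,-\underline I\}\le|h|$.*

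*(ii) If $\Delta h\ge0$ and $|\Delta|\max\{|\underline I|,|\overline I|\}\le|h|$, then $\overline R(d',\mu)\le\overline R(d,\mu)$.*

*(iii) If $\underline I>0$ or $\overline I<0$, then $\Delta h>0$ implies $\overline R(d',\mu)<\overline R(d,\mu)$.*

*Proof.* Passing to $d'$ lowers the two terms in (2.2) by $\overline I\Delta$ and $\underline I\Delta$. Note that $h$ is a weighted average of the bounds. If $h>0$, then $\overline I>0$, and weak improvement is equivalent to $\Delta\ge0$ and $-\underline I\Delta\le h$. If $h<0$, then $\underline I<0$, and it is equivalent to $\Delta\le0$ and $-\overline I\Delta\le-h$. If $h=0$, it is equivalent to $\overline I\Delta\ge0$ and $\underline I\Delta\ge0$. This gives (i) and (ii). For (iii), profiled regret equals $\overline I(1-p)$ if $\underline I>0$, and it equals $-\underline Ip$ if $\overline I<0$. ∎

**Lemma A.2.** *Let $h_+$, $h_-$, and $\Delta\not\equiv0$ be real analytic near the origin of $\mathbb R\times\mathbb R^{n-1}$, with coordinates $(t,z)$ and $n\ge2$. Suppose $h_+(\cdot,0)$ has a zero of odd order at $0$. Suppose also that $\Delta h_+\ge0$ where $z_1>0$ and $\Delta h_-\ge0$ where $z_1<0$.*

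*Then there are an odd integer $b$ and an analytic function $\tau$ on a nonempty open subset of $\{z_1<0\}$ with the following properties. The graph $\{(\tau(z),z)\}$ lies in any prescribed neighborhood of the origin. At each of its points, $h_+=h_-=0$ and $\Delta(\cdot,z)$ has a zero of order exactly $b$.*

*Proof.* We use the Weierstrass preparation and division theorems and unique factorization in rings of real analytic germs (Ruiz, 1993).

**Step 1** (An odd factor). Factor $h_+$ into powers of distinct irreducible germs. The order of $h_+(\cdot,0)$ is the sum, over factors, of the exponent times the factor's order on the $t$-axis. Hence some factor $F$ has both an odd exponent $a$ and an odd order $r$. By preparation, we may take $F$ to be a monic polynomial of degree $r$ in $t$, with coefficients analytic in $z$ and $F(t,0)=t^r$. For every small $z$, the polynomial $F(\cdot,z)$ has a real root. All its roots tend to $0$ as $z\to0$.

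**Step 2** (Generic roots). Write $h_+=F^aG_1$ and $\Delta=F^bG_2$, where $b\ge0$ and $F$ divides neither $G_1$ nor $G_2$. Let $G_3=\partial_tF$. Division of each $G_i$ by $F$ leaves a nonzero remainder, which is a polynomial in $t$ of degree below $r$.

The polynomial $F$ is irreducible over the ring of germs in $z$, since any monic factor of positive degree would vanish at the origin. By Gauss's lemma, it is irreducible over the fraction field, and so it is coprime to the three remainders. Clearing denominators in Bézout's identity gives nonzero germs $\psi_i(z)=A_iF+B_iG_i$ for suitable germs $A_i,B_i$. Let $\psi=\psi_1\psi_2\psi_3$. Near $0$, the set $\{\psi\ne0\}$ is open and dense. For $z$ in this set, every real root of $F(\cdot,z)$ is simple. It is a zero of order exactly $a$ of $h_+(\cdot,z)$, and of order exactly $b$ of $\Delta(\cdot,z)$.

**Step 3** (Crossing to the other side). Take such a $z$ with $z_1>0$. Since $\Delta h_+\ge0$, the order $a+b$ is even, so $b$ is odd. Now take such a $z$ with $z_1<0$. At a real root of $F(\cdot,z)$, the function $\Delta(\cdot,z)$ changes sign. Since $\Delta h_-\ge0$, we must have $h_-=0$ there. The implicit function theorem extends this simple root to an analytic function $\tau$, and the same argument applies at each point of its graph. ∎

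For measurable $g:\mathbb R\to\mathbb R$, let $S(g)$ be the supremum of the integers $s$ such that $g$ has alternating strict signs on some sets $E_0<\dots<E_s$ of positive measure. The next lemma is the classical variation diminishing property (Karlin, 1957).

**Lemma A.3.** *Let $Y\sim N(\mu,\sigma^2)$. Suppose $g$ has at most linear growth, is not almost everywhere zero, and has $S(g)=s<\infty$. Then $\mu\mapsto\mathbb E_\mu[g(Y)]$ has at most $s$ real zeros, counted with multiplicity. For large $\mu$, it has the sign that $g$ has on $E_s$.*

*Proof.* The case $s=0$ is immediate. Otherwise, there are $y_1<\dots<y_s$ such that $g(y)\prod_j(y-y_j)$ has one weak sign almost everywhere. Up to a positive factor, $\mathbb E_\mu[g(Y)]$ equals $G(\mu):=\mathbb E_0[g(Y)e^{\mu Y/\sigma^2}]$. Applying $\prod_j(\sigma^2\partial_\mu-y_j)$ to $G$ gives a function without zeros. By Rolle's theorem, each factor removes at most one zero. For the last claim, let $\mu\to\infty$ in $e^{-\mu y_s/\sigma^2}G(\mu)$. The contribution of $y<y_s$ stays bounded, and that of $y>y_s$ diverges. ∎

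### A.2 Proof of Theorem 1

Since $h_d$ is a weighted average of the bounds, (ii) follows from (i). To prove (i), suppose $\overline R(d',\cdot)\le\overline R(d,\cdot)$ and $\Delta\not\equiv0$. By Assumption 1, $\Delta$ does not vanish identically on any open set.

**Step 1** ($0<p<1$ on $\operatorname{int}M$). If $p=1$ at an interior point, mutual absolute continuity gives $p=1$ on $\operatorname{int}M$. Then $h=\underline I$, so $\underline I>0$ at some point of the ridge. There $d$ has zero profiled regret, which forces $p_{d'}=1$ at that point and hence on $\operatorname{int}M$. This contradicts $\Delta\not\equiv0$. The case $p=0$ is symmetric.

**Step 2** (Applying Lemma A.2). Let $h_\pm:=(1-p)U_\pm+pL_\pm$. These functions are analytic near the ridge, and $h=h_\pm$ where $\pm\xi\ge0$. Along the ridge, $h=h_+$ is analytic and takes both signs. It therefore has a zero of odd order between the endpoints. Choose analytic coordinates centered at this zero in which $z_1=\xi$ and the ridge is the $t$-axis. Lemma A.1(i) gives $\Delta h\ge0$, so Lemma A.2 applies. On the resulting graph, $\xi<0$ and
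$$0=h_+-h_-=(1-p)(U_+-U_-)+p(L_+-L_-).\tag{A.1}$$

**Conclusion.** Since $0<p<1$, (A.1) is impossible for an uncompensated ridge. ∎

### A.3 Proof of Theorem 2

Clearly, (b) implies (a).

**(c) implies (b).** Let $\ell$ be the affine function in (c). For $d\equiv\lambda$, we have $h=\ell$. Set $d'(y)=\lambda+\varepsilon\,\ell(2y)\exp(-y^\top\Sigma^{-1}y/2)$, which is a rule for small $\varepsilon>0$. Completing the square gives
$$\Delta(\mu)=\varepsilon\,2^{-n/2}\,\ell(\mu)\exp(-\mu^\top\Sigma^{-1}\mu/4).$$
The bounds grow at most linearly, so Lemma A.1(ii) applies on all of $M$ if $\varepsilon$ is small. By Lemma A.1(iii), the improvement is strict where $\underline I>0$.

**(a) implies (c).** Let $d'$ dominate $d$. We may assume that the bounds are not both affine.

**Step 1** (Finding a ridge). Choose finitely many hyperplanes off which both bounds are locally affine. The points of $\operatorname{int}M$ that lie on at most one of them form a connected dense set. So at some such point $\mu_0$, the bounds are not both locally affine. Near $\mu_0$ they have the form in Definition 2, with $\xi,L_\pm,U_\pm$ affine and
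$$U_+-U_-=J_U\xi,\qquad L_+-L_-=J_L\xi,\qquad (J_U,J_L)\ne(0,0).$$
The set where the bounds fail to be differentiable is invariant under translation along $v$, so $\xi$ is constant in direction $v$. By Assumption 2, the same representation therefore holds near the whole line $\mu_0+\mathbb Rv$. A long segment of this line is a ridge with $\overline I<0$ at one end and $\underline I>0$ at the other.

**Step 2** (The graph is flat). Steps 1 and 2 of Appendix A.2 did not use that the ridge is uncompensated. Apply them in affine coordinates with $t$ measured along $v$. By (A.1), $(1-p)J_U+pJ_L=0$ on the graph. Hence $J_U\neq J_L$, and $p$ equals the constant $\lambda:=J_U/(J_U-J_L)\in(0,1)$ there. Since $h_+=0$ on the graph, the affine function $\ell:=(1-\lambda)U_++\lambda L_+$ vanishes on it. Also, $\ell(\mu+tv)=\ell(\mu)+t$. The graph is thus a relatively open piece of the hyperplane $\mathcal H:=\{\ell=0\}$.

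**Step 3** (Continuation along $\mathcal H$). Under (2.1), $p$ and $\Delta$ are analytic on $\mathbb R^n$. So $p=\lambda$ on all of $\mathcal H$. Likewise, $\partial_t^j\Delta=0$ on $\mathcal H$ for $j<b$, while $\partial_t^b\Delta\neq0$ on a dense subset of $\mathcal H$. At each point of that subset, $\Delta$ changes sign in direction $v$. Since $\Delta h\ge0$ and $h$ is continuous, we get $h=0$ on $\mathcal H\cap\operatorname{int}M$.

Consequently, $(1-\lambda)\overline I+\lambda\underline I-\ell$ vanishes on $\mathcal H\cap\operatorname{int}M$. This function is constant along lines in direction $v$, and every such line meets $\mathcal H$. It therefore vanishes on $\operatorname{int}M$ and, by continuity, on $M$. ∎

### A.4 Proof of Theorem 3

**Part (i).** The constant rules $0$ and $1$ have $D=0$. They are admissible because they are the only rules with zero profiled regret at $\mu_-$ and $\mu_+$, respectively.

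For any other rule, $0<p<1$. Then $h<0$ for $\mu\le\mu_-$ and $h>0$ for $\mu\ge\mu_+$, and $\underline I<0<\overline I$ at every zero of $h$. A finite multiplicity is odd exactly when $h$ changes sign. So $N:=N(d)$ is odd whenever it is finite.

**Step 1** (Dominated rules have $N<2D$). Let $d'$ dominate $d$, and put $\delta=d'-d$. Then $\Delta$ is analytic and not identically zero. By Lemma A.1(i), $\Delta h\ge0$, and near each zero of $h$ we have $|\Delta|\le K|h|$ for some constant $K$. Thus all zeros of $h$ are zeros of $\Delta$ in $(\mu_-,\mu_+)$, and there are finitely many. If $\Delta$ has order $j$ at such a zero $\mu_0$, then $(\mu-\mu_0)^j/h$ is bounded and of constant sign nearby. So the multiplicity of $\mu_0$ is at most $j$. It follows that $N$ is finite and that $\Delta$ has at least $N$ zeros in $(\mu_-,\mu_+)$, counted with multiplicity. Lemma A.3 gives $S(\delta)\ge N$.

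We claim that $\delta$ has the signs $-,+,\dots,-,+$ on some $N+1$ ordered sets of positive measure. If $S(\delta)>N$, take $N+2$ alternating sets and discard the first or the last. If $S(\delta)=N$, then $\Delta$ has no zeros on $[\mu_+,\infty)$. It is positive there because $\Delta(\mu_+)\ge0$. By Lemma A.3, the last sign of $\delta$ is $+$, and the claim follows because $N$ is odd.

Finally, $\delta<0$ requires $d>0$, and $\delta>0$ requires $d<1$. Hence $2D(d)\ge N+1$.

**Step 2** (Rules with $N<2D$ are dominated). Here $N$ is finite and odd. So there are $\eta>0$ and sets $E_0<\dots<E_N$ of positive measure with $d\ge\eta$ on those of even index and $d\le1-\eta$ on those of odd index. Let $g=\sum_{j=0}^Nc_j\mathbf 1_{E_j}$ and $G(\mu)=\mathbb E_\mu[g(Y)]$. Require $G$ to vanish at each zero of $h$, to order at least its multiplicity. These are $N$ homogeneous linear equations in $N+1$ unknowns, so they have a nonzero solution.

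By Lemma A.3, $S(g)=N$. Thus the $c_j$ alternate strictly in sign, and we normalize $c_N>0$. By the same lemma, $G$ has exactly the prescribed zeros with exactly the prescribed orders, and $G(\mu_+)>0$. Definition 3 now shows that $G/h$ is bounded near each zero and keeps its sign across it. Hence $G/h$ is positive wherever it is defined, and it is bounded on $[\mu_-,\mu_+]$.

For small $\varepsilon>0$, $d+\varepsilon g$ is a rule. It dominates $d$ by Lemma A.1(ii) on $(\mu_-,\mu_+)$ and Lemma A.1(iii) on the rest of $M$.

**Part (ii).** The set of rules is weak\* compact in $L^\infty(\mathbb R)$, and each $\overline R(\cdot,\mu)$ is weak\* continuous. Let $(\mu_j)$ be dense in $M$. Among the rules $d'$ with $\overline R(d',\cdot)\le\overline R(d,\cdot)$, choose one that minimizes the continuous functional
$$\sum_j2^{-j}\,\frac{\overline R(d',\mu_j)}{1+|\underline I(\mu_j)|+|\overline I(\mu_j)|}.$$
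Profiled regret is continuous in $\mu$, so passing to a dominating rule strictly lowers this functional. The minimizer is therefore admissible, and it dominates $d$ if $d$ is inadmissible.

**Part (iii).** Let $d$ be nonconstant. By completeness of the Gaussian family, so is $p$. On each side of a zero $\mu_0$ of $h$, the semialgebraic bounds have convergent Puiseux expansions, and hence so does $h$. On that side, $h$ either vanishes identically or is asymptotic to $c|\mu-\mu_0|^r$ for some $c\ne0$ and $r>0$.

In the first case, $p=\overline I/(\overline I-\underline I)$ on an interval. Then the entire function $p$ is algebraic and so is a polynomial. Being bounded on $\mathbb R$, it is constant, a contradiction. So the zeros of $h$ are isolated and have finite multiplicity. They form a compact set, and therefore $N(d)<\infty$.

If $d$ is admissible, (i) gives $D(d)<\infty$, so $d$ is nonrandomized with finitely many jumps. If it is also nondecreasing, it is a threshold rule. Conversely, threshold rules have $D=0$. ∎

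### A.5 Proof of Theorem 4

Steps 1–5 concern the scalar problem with $Y\sim N(\gamma,\sigma^2)$, bounds $\gamma\pm k$, and arbitrary $\sigma>0$. Let
$$f(y):=\frac{y+k}{2k},\qquad e_d(\gamma):=f(\gamma)-p_d(\gamma)=\mathbb E_\gamma[f(Y)-d(Y)].$$
By (2.2), profiled regret in this problem is
$$r(d,\gamma)=\frac{k^2-\gamma^2}{2k}+k|e_d(\gamma)|+\gamma e_d(\gamma).\tag{A.2}$$
Define $m_j(d):=\mathbb E_0[(f(Y)-d(Y))Y^j]$. Then
$$e_d(\gamma)=e^{-\gamma^2/(2\sigma^2)}\sum_{j\ge0}\frac{m_j(d)}{j!}\Big(\frac{\gamma}{\sigma^2}\Big)^j.\tag{A.3}$$
Call the first $j$ with $m_j(d)\ne0$ the *order* of $d$.

**Step 1** (Construction). If $m_j(d)=0$ for an odd $j$, then
$$\frac{\mathbb E_0|Y|^{j+1}}{2k}=\mathbb E_0\big[(d(Y)-\tfrac12)Y^j\big]\le\frac{\mathbb E_0|Y|^j}{2}.\tag{A.4}$$
The Cauchy–Schwarz inequality and the identity $\mathbb E_0|Y|^{j+1}=j\sigma^2\mathbb E_0|Y|^{j-1}$ give $\mathbb E_0|Y|^{j+1}\ge\sigma\sqrt j\,\mathbb E_0|Y|^j$. So $j\le k^2/\sigma^2$. There is therefore a largest attainable order $\nu$, and the constant rule $1/2$ shows that $\nu\ge1$.

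The set $\mathcal C$ of rules with $m_0=\dots=m_{\nu-1}=0$ is convex and weak\* compact. On it, $m_\nu$ never vanishes and so has a constant sign $s\in\{-1,1\}$. The reflection $d(y)\mapsto1-d(-y)$ multiplies $m_j$ by $(-1)^{j+1}$. Hence $\nu$ is odd, and $\nu\le2+k^2/\sigma^2$.

Let $d^\circ$ minimize $|m_\nu|$ on $\mathcal C$. The vectors $(\mathbb E_0[d(Y)Y^j])_{j=0}^\nu$ generated by all rules form a convex set. This set misses the open ray that starts at the vector of $d^\circ$ and has direction $(0,\dots,0,s)$. Separating the two yields a nonzero polynomial $P(y)=\sum_{j\le\nu}c_jy^j$ with $sc_\nu\ge0$ such that $d^\circ$ maximizes $\mathbb E_0[d(Y)P(Y)]$ over all rules. The only maximizer is $\mathbf 1\{P>0\}$. Thus $d^\circ=\mathbf 1\{P>0\}$, and it is the unique minimizer of $|m_\nu|$ on $\mathcal C$. By uniqueness it is symmetric, so $e^\circ:=e_{d^\circ}$ is odd.

**Step 2** (Local optimality). Any other rule $d$ has either a lower order, or order $\nu$ and a larger $|m_\nu|$. By (A.3), $|e_d(\gamma)|/|e^\circ(\gamma)|$ tends to a limit in $(1,\infty]$ as $\gamma\to0$. By (A.2), $r(d,\gamma)>r(d^\circ,\gamma)$ for all small $\gamma\ne0$.

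**Step 3** ($s=1$, and $e^\circ>0$ on $(0,\infty)$). The function $f-d^\circ$ is negative below $-k$, positive above $k$, and has the sign of $-P$ in between. So $S(f-d^\circ)$ is odd and at most $\nu+2$. By Lemma A.3, it is at least $\nu$. Also, $e^\circ(\gamma)>0$ for $\gamma\ge k$.

If $S(f-d^\circ)=\nu$, then $e^\circ$ has no zero other than the origin. So it is positive on $(0,\infty)$, and $s=1$.

If $S(f-d^\circ)=\nu+2$, then $P$ has $\nu$ roots in $(-k,k)$ and is positive to the right of the last one. So $c_\nu>0$, and again $s=1$. The odd function $e^\circ$ has at most two zeros away from the origin, hence at most one positive zero, counted with multiplicity. Since it is positive for both small and large $\gamma>0$, it has none.

In both cases $c_\nu\ge0$, and
$$r(d^\circ,\gamma)=r(d^\circ,-\gamma)=(k+\gamma)(1-p_{d^\circ}(\gamma))\qquad\text{for }\gamma\ge0.\tag{A.5}$$

**Step 4** (Monotonicity in the noise level). Write $\nu_\sigma$, $d^\circ_\sigma$, and $p_\sigma$ for the order, rule, and expected action at noise level $\sigma$. We show that $p_\sigma(\gamma)$ is nonincreasing in $\sigma$ for each $\gamma>0$.

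Let $\sigma'<\sigma$. Define $\tilde d(y):=\mathbb E[d^\circ_\sigma(y+Z)]$, where $Z\sim N(0,\sigma^2-\sigma'^2)$. At noise level $\sigma'$, this rule has expected action $p_\sigma$. Hence $\nu_{\sigma'}\ge\nu_\sigma$. The sets on which $\nu_\sigma$ is constant are therefore intervals, and they are locally finite in $(0,\infty)$.

Suppose first that $\nu_{\sigma'}=\nu_\sigma=\nu$. The difference $d^\circ_{\sigma'}-\tilde d$ has the weak sign of a polynomial of degree at most $\nu$, so $S(d^\circ_{\sigma'}-\tilde d)\le\nu$. Its expectation $p_{\sigma'}-p_\sigma$ vanishes to order at least $\nu$ at the origin. Its $\nu$th derivative there is nonnegative, because $d^\circ_{\sigma'}$ minimizes $m_\nu$ on $\mathcal C$. By Lemma A.3, $p_{\sigma'}-p_\sigma$ is either identically zero or positive on $(0,\infty)$. This proves monotonicity on each interval.

It remains to show that $p_\sigma(\gamma)$ is continuous in $\sigma$. Let $\sigma_i\to\sigma>0$. Pass to a subsequence along which $\nu_{\sigma_i}$ equals a constant $\nu$ and the polynomials, scaled to have unit coefficient vectors, converge to some $P\ne0$. The coefficient of $y^\nu$ in $P$ is nonnegative. The rules $d^\circ_{\sigma_i}$ converge almost everywhere to $d^*:=\mathbf 1\{P>0\}$.

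By dominated convergence, at noise level $\sigma$ we have $m_j(d^*)=0$ for $j<\nu$ and $m_\nu(d^*)\ge0$. Thus $\nu_\sigma\ge\nu$. Moreover, $m_\nu(d^\circ_\sigma)\le m_\nu(d^*)$: the left side is zero if $\nu_\sigma>\nu$, and it is minimal if $\nu_\sigma=\nu$. It follows that
$$\mathbb E_0[d^\circ_\sigma(Y)P(Y)]\ge\mathbb E_0[d^*(Y)P(Y)].$$
Since $d^*$ is the unique maximizer of this functional, $d^\circ_\sigma=d^*$. Hence $p_{\sigma_i}(\gamma)\to p_\sigma(\gamma)$ along the subsequence. Every sequence has such a subsequence, which proves continuity.

**Step 5** (The global bound). Let $\bar\sigma:=k\sqrt{2/\pi}$. If $\sigma>\bar\sigma$, then (A.4) fails for $j=1$. So $\nu_\sigma=1$ and $d_\sigma^\circ=\mathbf 1\{y>0\}$. By continuity, $p_{\bar\sigma}(\gamma)=\Phi(\gamma/\bar\sigma)$. For $\sigma<\bar\sigma$ and $\gamma\ge0$, Step 4 and (A.5) give
$$r(d^\circ_\sigma,\pm\gamma)\le(k+\gamma)\Phi(-\gamma/\bar\sigma)\le k/2.\tag{A.6}$$
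The last inequality holds because $(k+\gamma)\Phi(-\gamma/\bar\sigma)$ is log-concave with zero derivative at $\gamma=0$.

**Step 6** (Vector signals). Under Assumption 4, $\overline I$ is concave and $\underline I(\mu)=-\overline I(-\mu)$. Hence
$$w^\top\mu-k\le\underline I(\mu)\le\overline I(\mu)\le w^\top\mu+k$$
on $M$, and the outer inequalities are equalities near $0$. The rule $d^\circ(w^\top Y)$ therefore has $w$-profiled regret at most $r(d^\circ,\gamma)$, which is at most $k/2$ by (A.6). Every rule has $\overline R(d,0)\ge k/2$. So $d^\circ(w^\top Y)$ is MMR optimal.

Let $d$ be any other rule, and let $\mu_\gamma:=\gamma\Sigma w/\sigma^2$. Under $\mu_\gamma$, the conditional distribution of $Y$ given $w^\top Y$ does not depend on $\gamma$. Define $\bar d(y):=\mathbb E_0[d(Y)\mid w^\top Y=y]$. For small $|\gamma|$,
$$\overline R_w(d,\gamma)\ge\overline R(d,\mu_\gamma)=r(\bar d,\gamma).$$
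If $\bar d=d^\circ$, then $d(Y)=d^\circ(w^\top Y)$ almost surely, because $d^\circ$ takes only the values $0$ and $1$. So $\bar d\ne d^\circ$, and Step 2 shows that $d^\circ(w^\top Y)$ is locally best. This proves (i) and (ii).

In the setting of (iii), $\overline R_w=r$ for rules based on the index. Monotonicity follows from Step 4 and (A.5). The comparison rule has expected action $\Phi(\gamma/\bar\sigma)$, so (A.6) gives weak dominance. By (i), the inequality is strict near zero. ∎

### A.6 Proof of Proposition 1

Rescale so that $\sigma=1$, and let $d_3$ be the stated rule. Its expected action is $\Phi(\gamma+\rho)-\Phi(\gamma)+\Phi(\gamma-\rho)$. By symmetry and the choice of $\rho$, its order is at least $3$. Differentiation gives
$$m_3(d_3)=\phi(0)\big[2(1-\rho^2)e^{-\rho^2/2}-1\big].$$
This is nonnegative, because $k\le c^*$ is equivalent to $\rho^2\le b^*$.

Let $d$ be any other rule of order at least $3$. Since $d_3=\mathbf 1\{y(y^2-\rho^2)>0\}$,
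$$m_3(d)-m_3(d_3)=\mathbb E_0\big[(d_3(Y)-d(Y))\,Y(Y^2-\rho^2)\big]>0.$$
So $d$ has order exactly $3$ and a larger $|m_3|$. Therefore $d^\circ=d_3$. Also $S(d_3-d)\le3$, so Lemma A.3 and Step 3 of Appendix A.5 give $e_d>e^\circ>0$ on $(0,\infty)$.

Finally, let $d\ne d_3$ be symmetric and MMR optimal. By (A.2), $r(d,\cdot)\le k/2$ implies $e_d(\gamma)=O(\gamma^2)$. As $e_d$ is odd, $d$ has order at least $3$. The preceding paragraph, (A.2), and symmetry give $r(d,\gamma)>r(d^\circ,\gamma)$ for all $\gamma\ne0$. ∎

### A.7 Proof of Proposition 2

Assumption 1 holds, and $p_d$ is a polynomial. By Theorem 1(i), it suffices to find, for each $d$, an uncompensated ridge on which $h_d$ takes both signs. For $s\in(0,1/4)$, consider these interior points of $M$:

| Point | $q_0$ | $q_1$ | Bounds |
|---|---|---|---|
| $\mu_s$ | $(\frac14,\frac14,\frac14+s,\frac14-s)$ | $(\frac14,\frac14,\frac14,\frac14)$ | $\underline I=-\frac12,\ \overline I=\frac12-s$ |
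| $\mu^-$ | $(.1,.1,.7,.1)$ | $(.1,.6,.1,.2)$ | $\overline I=-.3$ |
| $\mu^+$ | $(.6,.1,.2,.1)$ | $(.1,.1,.1,.7)$ | $\underline I=.3$ |

We have $h_d(\mu_s)=\frac12-s-(1-s)p_d(\mu_s)$. This polynomial in $s$ equals $-\frac12$ at $s=1$, so it is not identically zero. Fix $s\in(0,1/4)$ with $h_d(\mu_s)\ne0$.

If $h_d(\mu_s)>0$, consider the segment from $\mu_s$ to $\mu^-$. Except at $\mu_s$, the vectors $q_0$ and $q_1$ tie in the first coordinate only. Near that part of the segment, $\overline I$ is affine, while $\underline I$ switches between two affine expressions across $q_{01}=q_{11}$. Removing a short initial piece leaves an uncompensated ridge on which $h_d$ takes both signs.

If $h_d(\mu_s)<0$, use the segment to $\mu^+$ instead. There only the second coordinates tie, so only $\overline I$ switches, and the same argument applies. ∎

## References

Aradillas Fernández, A., J. L. Montiel Olea, C. Qiu, J. Stoye, and S. Tinda (2024): "Robust Bayes Treatment Choice with Partial Identification," arXiv:2408.11621.

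Christensen, T., H. R. Moon, and F. Schorfheide (2022): "Optimal Decision Rules when Payoffs are Partially Identified," arXiv:2204.11748.

Diegert, P., M. A. Masten, and A. Poirier (2022): "Assessing Omitted Variable Bias when the Controls are Endogenous," arXiv:2206.02303.

Dresher, M. (1961): *Games of Strategy: Theory and Applications*, Prentice-Hall.

Dvoretzky, A., A. Wald, and J. Wolfowitz (1951): "Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games," *Annals of Mathematical Statistics*, 22, 1–21.

Giacomini, R. and T. Kitagawa (2021): "Robust Bayesian Inference for Set-Identified Models," *Econometrica*, 89, 1519–1556.

Hirano, K. and J. R. Porter (2012): "Impossibility Results for Nondifferentiable Functionals," *Econometrica*, 80, 1769–1790.

Ishihara, T. and T. Kitagawa (2021): "Evidence Aggregation for Treatment Choice," arXiv:2108.06473.

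Karlin, S. (1957): "Pólya Type Distributions, II," *Annals of Mathematical Statistics*, 28, 281–308.

Karlin, S. and H. Rubin (1956): "The Theory of Decision Procedures for Distributions with Monotone Likelihood Ratio," *Annals of Mathematical Statistics*, 27, 272–299.

Karlin, S. and W. J. Studden (1966): *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience.

Kido, D. (2023): "Locally Asymptotically Minimax Statistical Treatment Rules Under Partial Identification," arXiv:2311.08958.

Lehmann, E. L. (1952): "Testing Multiparameter Hypotheses," *Annals of Mathematical Statistics*, 23, 541–552.

Manski, C. F. (1990): "Nonparametric Bounds on Treatment Effects," *American Economic Review*, 80, 319–323.

Manski, C. F. (2007): "Minimax-Regret Treatment Choice with Missing Outcome Data," *Journal of Econometrics*, 139, 105–115.

Montiel Olea, J. L., C. Qiu, and J. Stoye (2026a): "Decision Theory for Treatment Choice Problems with Partial Identification," *Review of Economic Studies*, forthcoming; arXiv:2312.17623. Numbering follows the June 2025 version.

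Montiel Olea, J. L., C. Qiu, and J. Stoye (2026b): "Local Asymptotics for Treatment Choice with Partial Identification," arXiv:2608.09027.

Qiu, C. and J. Stoye (2026): "Statistical Decisions and Partial Identification: With Application to Boundary Discontinuity Design," arXiv:2601.17648.

Rambachan, A. and J. Roth (2023): "A More Credible Approach to Parallel Trends," *Review of Economic Studies*, 90, 2555–2591.

Ruiz, J. M. (1993): *The Basic Theory of Power Series*, Vieweg.

Song, K. (2014): "Point Decisions for Interval-Identified Parameters," *Econometric Theory*, 30, 334–356.

Stoye, J. (2012): "Minimax Regret Treatment Choice with Covariates or with Limited Validity of Experiments," *Journal of Econometrics*, 166, 138–156.

Tetenov, A. (2012): "Statistical Treatment Choice Based on Asymmetric Minimax Regret Criteria," *Journal of Econometrics*, 166, 157–165.

Yata, K. (2023): "Optimal Decision Rules Under Partial Identification," arXiv:2111.04926.
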